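# Posterior Sampling Competes with Bayes-Optimal Game Search under Beta and Correlated Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Monte-Carlo Tree Search prescribes how to draw conclusions from simulation trials, but not where to spend them. We show that a polynomial-time rule, which follows the best line of play in a game drawn from the posterior, competes with every search strategy. Let $\mathrm{Opt}(N)$ be the least Bayes regret attainable with $N$ noiseless, adaptively chosen leaf evaluations, and let $K$ be the number of root moves. With independent Beta priors (parameters at least 1) and 0/1 payoffs, $T$ trials give regret at most $\mathrm{Opt}(N)+4K\sqrt{N/T}$, for every $N$ and every game tree. Our main result concerns Gaussian priors with bounded variances, arbitrary correlations and Gaussian trial noise. There a softmax version of the rule has regret at most $\mathrm{Opt}(N)+\tilde O(\sqrt{KN/T})$ on minimax trees of any shape, with polylogarithmic dependence on tree size. The dependence on $N$ and $T$ is optimal up to logarithms. If the covariance is an unknown nonnegative combination of a fixed number of known components, and the prior mean is known and bounded, then reaching $\mathrm{Opt}(N)+\varepsilon$ costs only $\tilde O(\varepsilon^{-4})$ further trials. The main tool is a new inequality for adaptive linear measurements of a Gaussian vector.

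## 1 INTRODUCTION

*Monte-Carlo Tree Search* (MCTS) chooses a move by running noisy trials at the leaves of a game tree. The budget is usually far too small to evaluate every leaf accurately, so much depends on where the trials go.

Tesauro, Rajan and Segal [22] proposed placing priors on the leaves and propagating posteriors through the MAX and MIN nodes. Their sampling rules are modeled on UCT, and they sketch proofs of convergence, without rates, for independent leaves. They identify correlation between nodes, and its automatic estimation, as the main obstacle to practical use.

A prior determines an optimal way to spend any budget, but that policy solves a planning problem over all possible posteriors. The central question is whether an efficient rule can compete with it. The optimal policy may prune most of the tree, run trials that pay off only in combination, or sample a leaf that neither player would visit because it is correlated with leaves that matter.

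We answer this question against an even stronger opponent, whose observations are noiseless. Let $\mathrm{Opt}(N)$ be its least Bayes regret with $N$ observations. Our rule picks one of the $K$ root moves at random, draws a game from the posterior, and samples the leaf reached by good play in that game. We prove three guarantees.

1. **Independent leaves (Theorem 1).** In the Beta model of [22], with prior parameters at least 1, the regret after $T$ trials is at most $\mathrm{Opt}(N)+4K\sqrt{N/T}$.
2. **Correlated leaves (Theorem 2).** For any Gaussian prior with variances at most 1 and unit Gaussian noise, it is at most $\mathrm{Opt}(N)+\tilde O(\sqrt{KN/T})$. Here the opponent may measure arbitrary linear combinations of leaves.
3. **Unknown correlations (Theorem 3).** Suppose the Gaussian prior has bounded means and is known only to lie in a list of $M$ models. Then $\tilde O(KN/\varepsilon^2+M/\varepsilon^4)$ trials come within $\varepsilon$ of an opponent who knows the model. For a known mean and a fixed number of unknown variance components, $M$ is replaced by a polylogarithmic factor.

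For minimax trees, $\tilde O$ hides only logarithms, whatever the depth. We also allow chance nodes and transpositions, in which case it hides a polynomial in the depth as well.

In particular, in the Gaussian setting $\tilde O(KN/\varepsilon^2)$ trials come within $\varepsilon$ of the Bayes-optimal $N$-trial policy. To our knowledge this is the first guarantee for minimax search with a budget nearly linear in that of the Bayes-optimal policy under arbitrary Gaussian correlations. The independent case builds on the decision-tree inequality of O'Donnell, Saks, Schramm and Servedio [15]. The correlated case needs a replacement for that inequality, Lemma 2, which is our main technical contribution.

## 2 BAYESIAN MCTS BACKGROUND

A *game* is a finite rooted acyclic graph. Interior nodes are MAX nodes, MIN nodes, or chance nodes with known probabilities. The root is a MAX node whose $K$ children are the *moves*. The $L$ leaves have unknown expected payoffs $\theta\in\mathbb R^L$. We write $f_a(\theta)$ for the backed-up value of move $a$. It is nondecreasing in each coordinate and 1-Lipschitz in $\|\cdot\|_\infty$.

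Non-root nodes have at most $W\ge2$ children, and paths from a move to a leaf have at most $D\ge1$ edges. Put
$$\Gamma=2D^2\ln W+\ln L .$$
Section 4.2 reduces $\Gamma$ to $O(\ln^2 2L)$ for every minimax tree. The letters $c,C$ denote positive absolute constants whose values may change.

We consider two models.

* **Beta model.** The $\theta_i$ are independent Beta variables with both parameters at least 1. A trial at $j$ returns 1 with probability $\theta_j$, and 0 otherwise.
* **Gaussian model.** Here $\theta\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix with $\Sigma_{ii}\le1$. A trial at $j$ returns $\theta_j$ plus independent standard normal noise.

The *Bayes regret* of a recommended move $A$ is
$$\mathrm{Reg}(A)=\mathbb E[\max_a f_a(\theta)-f_A(\theta)].$$

An *exact strategy* knows the prior, may randomize, and has unlimited computing power. It adaptively makes a bounded number of noiseless measurements and then recommends a move. A measurement reveals one $\theta_i$ in the Beta model, and any chosen $u^\top\theta$ in the Gaussian model. Let $\mathrm{Opt}(N)$ be the infimum of the regret over exact strategies that make at most $N$ measurements in expectation. An exact strategy can simulate noisy trials, so $\mathrm{Opt}(N)$ is at most the regret of the Bayes-optimal $N$-trial policy.

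In the proofs we fix an exact strategy with recommendation $A$ and imagine running it, separately, on the same $\theta$. Let $\mathcal G_t$ be the history of our first $t$ trials, made at leaves $J_1,\dots,J_t$. Define
$$\Delta_t=\mathbb E[f_A\mid\mathcal G_t]-\max_a\mathbb E[f_a\mid\mathcal G_t].$$
The first term is a martingale and the maximum is a submartingale. Hence, if $\hat A$ maximizes $\mathbb E[f_a\mid\mathcal G_T]$, then for every stopping time $t\le T$,
$$\mathrm{Reg}(\hat A)-\mathrm{Reg}(A)=\mathbb E\Delta_T\le\mathbb E\Delta_t. \tag{1}$$

## 3 POSTERIOR SAMPLING FORMALISM

The basic rule, **PS**, is a form of Thompson sampling [23]. Each trial has four steps.

1. Choose a move $a$ uniformly at random.
2. Draw $\tilde\theta$ from the current posterior and back up its values.
3. Descend from $a$, playing optimally for $\tilde\theta$ at MAX and MIN nodes and randomly at chance nodes.
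4. Run a trial at the leaf reached and update the posterior.

After $T$ trials, PS recommends the move with the largest posterior expected value. Given $\mathcal G_t$, the next leaf $J_{t+1}$ is independent of $\theta$ and of everything the exact strategy does. We use this fact repeatedly.

For correlated leaves we use **Soft-PS**, which replaces the backups and the descent by soft versions. Given $\kappa\ge1$, put $\beta=\kappa/(2D)$. Soft values $g_u$ equal the payoffs at leaves and are averaged at chance nodes. At a MAX node $u$,
$$g_u=\beta^{-1}\ln\sum_{v\text{ child of }u}e^{\beta g_v},$$
and the descent moves to $v$ with probability $e^{\beta(g_v-g_u)}$. At MIN nodes $\beta$ is replaced by $-\beta$. The final recommendation still uses $f_a$.

Let $p^a_i(x)$ be the probability that the soft descent from $a$ ends at leaf $i$ when the payoffs are $x$. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

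*Lemma 1:* We have $|g_a-f_a|\le\Gamma/\kappa$ and $\partial_i g_a=p_i^a$. Moreover,
$$p_i^a(x+y)\le e^{\kappa\|y\|_\infty}p_i^a(x), \tag{2}$$
$$\|\nabla p_i^a\|_1\le\kappa p_i^a,\qquad \|\nabla^2g_a\|_1\le\kappa,\qquad\|\nabla^2p_i^a\|_1\le2\kappa^2p_i^a. \tag{3}$$

*Proof:* Each soft backup adds an error of at most $\beta^{-1}\ln W$, which gives the first claim. The second is the chain rule. It holds at every node, so $\|\nabla g_u\|_1=1$ for all $u$.

Let $\pi$ be the probability of a particular descent path from any non-root node. Up to a constant, $\ln\pi$ is a sum of at most $D$ terms $\pm\beta(g_v-g_u)$. Thus $\|\nabla\ln\pi\|_1\le\kappa$. Summing over paths gives (2), the first bound in (3), and $\|\nabla^2g_u\|_1\le\kappa$. It follows that $\|\nabla^2\ln\pi\|_1\le2\beta D\kappa=\kappa^2$, so $\|\nabla^2\pi\|_1\le2\kappa^2\pi$. Summing again gives the last bound. ∎

### 3.1 INDEPENDENT LEAVES

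We use the following result of Bobkov [3]. If a log-concave density $\phi$ on $\mathbb R$ has distribution function $F$ and standard deviation $\sigma$, then almost everywhere
$$\min(F,1-F)\le\sqrt3\,\sigma\phi. \tag{4}$$

*Theorem 1:* (Independent leaves) In the Beta model, for every game and every $N$, the regret of PS after $T$ trials is at most
$$\mathrm{Opt}(N)+4K\sqrt{N/T}.$$

*Proof:* Fix an exact strategy, and let $Q$ be the set of leaves it evaluates, with $\mathbb E|Q|\le N$. We may assume it never repeats a leaf.

Condition on $\mathcal G_t$, and let $n_t(i)$ count our trials at $i$. The posterior of $\theta_i$ is log-concave, with variance at most $1/(4(n_t(i)+3))$. Let $w_i^a$ be the probability that PS reaches $i$ from $a$. The function $f_a$ is piecewise linear, and almost everywhere its gradient is the distribution of the leaf reached by optimal play. So $w_i^a=\mathbb E\,\partial_if_a(\theta)$.

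Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ independently redrawn, and let $F_i$ be the posterior distribution function of that coordinate. By monotonicity and (4),
$$\mathbb E|f_a(\theta)-f_a(\theta^{(i)})|
=2\,\mathbb E\!\int\partial_if_a(x,\theta_{-i})F_i(x)(1-F_i(x))\,dx
\le\frac{\sqrt3\,w_i^a}{\sqrt{n_t(i)+3}}.$$

We now apply the hybrid argument of [15]. Let $Z^s$ be $\theta$ with the first $s$ evaluated coordinates independently redrawn. Given the strategy's random seed and first $s$ answers, $Z^s$ has the posterior law, and the next leaf to be evaluated is fixed. The final vector $Z$ is independent of $A$, so $\mathbb Ef_A(Z)\le\max_a\mathbb Ef_a$. Also,
$$f_A(\theta)-f_A(Z)\le\sum_a\sum_s|f_a(Z^{s+1})-f_a(Z^s)|.$$
Therefore
$$\Delta_t\le\sqrt3\sum_{a,i}\frac{w_i^a\Pr(i\in Q\mid\mathcal G_t)}{\sqrt{n_t(i)+3}}
=\sqrt3K\,\mathbb E\left[\frac{\mathbf 1\{J_{t+1}\in Q\}}{\sqrt{n_t(J_{t+1})+3}}\;\middle|\;\mathcal G_t\right].$$
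The sum over $t<T$ of the expression in brackets is at most $2\sum_{i\in Q}\sqrt{n_T(i)}\le2\sqrt{|Q|T}$. Averaging (1) over $t$ bounds the excess regret by $2\sqrt3K\sqrt{N/T}$. ∎

### 3.2 CORRELATED LEAVES

With correlations, one measurement can move the posterior of every leaf. Redrawing the answers one at a time then leads to a sum of standard deviations, and to a budget quadratic in $N$. The next lemma gives a sum of variances instead. We redraw the answers continuously, but update each leaf only when a fixed amount of its variance has been redrawn.

*Lemma 2:* (Adaptive measurements) Let $\theta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma_{ii}\le1$. Let an exact strategy recommend $A$, and let $v(i)$ be the random amount by which its measurements reduce the variance of $\theta_i$. For $\kappa\ge1$, put $w_i^a=\mathbb Ep_i^a(\theta)$. Then
$$\mathbb Ef_A(\theta)-\max_a\mathbb Ef_a(\theta)\le\frac{4\Gamma}{\kappa}+110\,\kappa\ln(2L\kappa)\sum_{a,i}w_i^a\,\mathbb Ev(i).$$

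The weights $w_i^a$ do not depend on the strategy. This is what will let us compete with a strategy that we cannot compute.

*Proof:* Fix the strategy's seed. Pad it with zero measurements so that it always makes $n$ of them.

*Step 1: a Brownian construction.* Let $B,B'$ be standard Brownian motions and $\xi$ a standard normal vector, all independent. Let $\mathcal F_t$ be generated by $B$ up to time $t$. Start from $\mu^0=\mu$ and $\Sigma^0=\Sigma$. When the strategy requests its $s$th measurement $u_s$, set
$$b_s=\frac{\Sigma^{s-1}u_s}{\sqrt{u_s^\top\Sigma^{s-1}u_s}},\qquad
\mu^s=\mu^{s-1}+b_s(B_s-B_{s-1}),\qquad
\Sigma^s=\Sigma^{s-1}-b_sb_s^\top,$$
with $b_s=0$ if the denominator vanishes. Answer with $u_s^\top\mu^s$. Finally put $\theta=\mu^n+(\Sigma^n)^{1/2}\xi$. These are the Gaussian conditioning formulas, so $\theta$ and the answers have the correct joint law.

Write $b(t)=b_s$ for $t\in(s-1,s]$. Both $b_s$ and $\Sigma^s$ are $\mathcal F_{s-1}$-measurable. Backward induction on $s$ therefore shows that, given $\mathcal F_t$,
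$$\theta\sim\mathcal N\Big(\mu+\int_0^tb\,dB,\ \ \Sigma-\int_0^tbb^\top dr\Big).$$

*Step 2: redrawing the answers.* Define
$$Z(t)=\theta-\int_0^tb\,dB+\int_0^tb\,dB'.$$
Given $\mathcal F_t$, the last integral is a centered Gaussian with covariance $\int_0^tbb^\top dr$, independent of $\theta$. Hence
$$Z(t)\sim\mathcal N(\mu,\Sigma)\quad\text{conditionally on }\mathcal F_t. \tag{5}$$
In particular $Z(n)$ is independent of $A$, so
$$\mathbb Eg_A(Z(n))\le\max_a\mathbb Eg_a(\theta). \tag{6}$$

*Step 3: update times.* Let $\rho=1/(40\kappa^2\ln(2L\kappa))$. For $m\ge0$, let $\tau_{i,m}$ be the first time at which $\int_0^tb_i(r)^2dr$ reaches $m\rho$, or $\infty$ if it never does. Here $b_i(r)$ is coordinate $i$ of $b(r)$. The integral ends at $v(i)\le1$, so at most $v(i)/\rho$ of the times with $m\ge1$ are finite.

The event $\{\tau_{i,m}\in(s-1,s]\}$, and the value of $\tau_{i,m}$ on it, are determined by $\mathcal F_{s-1}$. Conditioning on $\mathcal F_{s-1}$ and using (5) gives
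$$\mathbb E\sum_{m\ge1:\ \tau_{i,m}\le n}p_i^a(Z(\tau_{i,m}))
=w_i^a\sum_{m\ge1}\Pr(\tau_{i,m}\le n)\le\frac{w_i^a\,\mathbb Ev(i)}{\rho}. \tag{7}$$

Let $E$ be the event that $|Z_i(t)-Z_i(\tau_{i,m})|\le1/\kappa$ for all $i$ and $m$ and all $t\in[\tau_{i,m},\tau_{i,m+1}]\cap[0,n]$. In the filtration of $(B,B')$, the process $Z_i(t)-Z_i(0)$ is a continuous martingale. Its quadratic variation on each such interval is at most $2\rho$. The exponential martingale inequality and a union bound give
$$\Pr(E^c)\le2L(1+\rho^{-1})e^{-1/(4\kappa^2\rho)}=2L(1+\rho^{-1})(2L\kappa)^{-10}\le\frac1{2L\kappa^2}.$$
Since $\mathbb E\|Z(n)-\theta\|_\infty^2\le2L$, Cauchy–Schwarz yields
$$\mathbb E\big[|g_A(\theta)-g_A(Z(n))|\,\mathbf 1_{E^c}\big]\le1/\kappa. \tag{8}$$

*Step 4: telescoping.* Maintain a vector $\hat Z$, initially equal to $\theta$. At each finite time $\tau_{i,m}$ with $m\ge1$, move its $i$th coordinate linearly to $Z_i(\tau_{i,m})$. Perform simultaneous updates in any order.

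On $E$, each update has length at most $1/\kappa$, and throughout the update $\|\hat Z-Z(\tau_{i,m})\|_\infty\le1/\kappa$. By (2), the update changes $g_a(\hat Z)$ by at most $(e/\kappa)\,p_i^a(Z(\tau_{i,m}))$. At the end, $\|\hat Z-Z(n)\|_\infty\le1/\kappa$. So on $E$,
$$g_A(\theta)-g_A(Z(n))\le\frac1\kappa+\frac e\kappa\sum_{a,i}\ \sum_{m\ge1:\ \tau_{i,m}\le n}p_i^a(Z(\tau_{i,m})).$$
Take expectations and apply (6)–(8). Replacing $g$ by $f$ costs $2\Gamma/\kappa$. The lemma follows because $\Gamma\ge1$ and $40e<110$. ∎

Next we show that the exact strategy cannot remain better informed than we are about the leaves we sample. Let $\Sigma_t$ be our posterior covariance after $t$ trials. Let $\Sigma'_t$ be the covariance given these trials together with all the strategy's measurements. Put $v_t(i)=\Sigma_t(i,i)-\Sigma'_t(i,i)\ge0$.

*Lemma 3:* If the strategy makes $n$ measurements, then for every sequence of at most $T$ trials,
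$$\sum_t v_t(J_{t+1})\le2n\ln(1+T).$$

*Proof:* Let $S$ and $S'$ be the matrices with entries $\Sigma_0(J_s,J_t)$ and $\Sigma'_0(J_s,J_t)$. Successive Schur complements give $\det(I+S)=\prod_t(1+\Sigma_t(J_{t+1},J_{t+1}))$, and likewise for $S'$. For $0\le y\le x\le1$ we have $\ln\frac{1+x}{1+y}\ge\frac{x-y}2$. Hence
$$\frac12\sum_tv_t(J_{t+1})\le\ln\frac{\det(I+S)}{\det(I+S')}.$$
The matrix $(I+S')^{-1/2}(S-S')(I+S')^{-1/2}$ is positive semidefinite, with rank at most $n$ and trace at most $T$. The right side is therefore at most $n\ln(1+T)$. ∎

*Theorem 2:* (Correlated leaves) In the Gaussian model, run Soft-PS for $T$ trials. In each trial choose $\kappa$ uniformly from the powers of two in $[1,\Gamma T]$. Put $\Lambda=\ln(2\Gamma LT)$. For every game and every $N\ge1$, the regret is at most
$$\mathrm{Opt}(N)+C\sqrt{\frac{\Gamma\Lambda^3KN}{T}}.$$

*Proof:* Fix an exact strategy and one of the $O(\Lambda)$ values of $\kappa$. Apply Lemma 2 conditionally on $\mathcal G_t$. Gaussian conditioning operations commute, so the variance reductions in that lemma are the $v_t(i)$. Its weights satisfy
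$$\sum_aw_i^a\le C\Lambda K\Pr(J_{t+1}=i\mid\mathcal G_t).$$
Given $\mathcal G_t$, the leaf $J_{t+1}$ is independent of the vector $v_t$. Thus
$$\mathbb E\Delta_t\le4\Gamma/\kappa+C\kappa\Lambda^2K\,\mathbb Ev_t(J_{t+1}).$$
Average over $t<T$. By (1) and Lemma 3, the excess regret is at most
$$4\Gamma/\kappa+C\kappa\Lambda^3KN/T.$$

Let $\kappa_*=\sqrt{\Gamma T/(\Lambda^3KN)}$. If $\kappa_*\ge1$, some available $\kappa$ is within a factor of two of it, and the theorem follows. If $\kappa_*<1$, the square root in the theorem exceeds $\Gamma$. The claim then holds because our regret is at most that of the move maximizing $f_a(\mu)$, which is at most $2\,\mathbb E\|\theta-\mu\|_\infty\le2\sqrt{2\ln2L}\le C\Gamma$. ∎

### 3.3 UNKNOWN CORRELATIONS

We keep the Gaussian model and assume prior means in $[-1,1]$. The searcher is now told only that the prior belongs to a family of one of two kinds.

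* **(i)** A list of $M$ Gaussian priors, each with variances at most 1.
* **(ii)** A known mean and covariance $\Sigma(\alpha)=\sum_{r=1}^k\alpha_rS_r$, where $\alpha\in[0,1]^k$ is unknown. The $S_r$ are known and positive semidefinite, with $\sum_rS_r(i,i)\le1$.

For example, one component could be shared by sibling leaves, another could be a kernel on board features, and a third could be independent across leaves. In case (ii) we set $M=1$ and allow constants to depend on $k$.

Given $T$ and $\varepsilon\in(0,1]$, in this subsection put
$$R=2\Gamma LMT/\varepsilon,\qquad\Lambda=\ln R,\qquad\kappa=48\Gamma/\varepsilon,\qquad\gamma=1/(2\kappa^2).$$
In case (i), let $\mathcal H$ be the list and $d=M$. In case (ii), let $\mathcal H$ be the grid $\{2^{-q},2\cdot2^{-q},\dots,1\}^k$ and $d=\Lambda^{2k+1}$. The integer $q=O(\Lambda)$ is chosen below.

Put $\lambda_0=\ln|\mathcal H|+10\Lambda$ and $\lambda=2\lambda_0+1$. A model in $\mathcal H$ is *live* if the log-likelihood it gives to the trials so far is within $\lambda$ of the largest. The *working model* is one of largest likelihood. A *moment* is an entry of a model's current posterior mean or covariance.

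**Checked-PS** runs $\lceil T/2\rceil$ Soft-PS trials with this fixed $\kappa$, and then recommends a move. It always uses the current working model. Before each Soft-PS trial, and before the recommendation, it performs *checks* for as long as two live models disagree on some moment by more than $\gamma$. A check of covariance entry $(i,j)$ consists of one trial at $i$ and one at $j$. A check of mean entry $i$ consists of two trials at $i$. At most $\lfloor T/4\rfloor$ checks are allowed in total, so at most $T$ trials are used.

*Lemma 4:* Suppose all corresponding moments of two Gaussian laws differ by at most $\kappa^{-2}$. Then their expectations of $f_a$ differ by at most $4\Gamma/\kappa$, and their expectations of $p_i^a$ differ by a factor of at most $e^2$.

*Proof:* Interpolate the means and covariances linearly in $s\in[0,1]$. Gaussian integration by parts gives
$$\Big|\frac d{ds}\mathbb E_sF\Big|\le\kappa^{-2}\,\mathbb E_s\Big[\|\nabla F\|_1+\tfrac12\|\nabla^2F\|_1\Big].$$
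By (3), this is at most $2/\kappa$ for $F=g_a$, and at most $2\,\mathbb E_sp_i^a$ for $F=p_i^a$. Integrate, and use $|g_a-f_a|\le\Gamma/\kappa$. ∎

*Lemma 5:* Under any prior in the family, the following hold with probability at least $1-R^{-9}$. The number of checks is at most $Cd\Lambda\kappa^4$. Whenever the live models agree to within $\gamma$, all moments of the working model are within $\kappa^{-2}$ of those of the true model.

*Proof:* Write $*$ for the true model and $\ell(h)$ for the current log-likelihood. By Chebyshev's inequality, all trial results have absolute value at most $R^7$, except with probability $R^{-10}$.

*A representative of the truth.* In case (i), put $h^\circ=*$. In case (ii), let $J$ list the sampled leaves, with repetitions, and let $y$ be the results minus their prior means. With $\Sigma=\Sigma(\alpha)$, the moments are
$$\mu_i+\Sigma_{iJ}(I+\Sigma_{JJ})^{-1}y,\qquad\Sigma_{ij}-\Sigma_{iJ}(I+\Sigma_{JJ})^{-1}\Sigma_{Jj}. \tag{9}$$
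Up to a constant, $-2\ell=\ln\det(I+\Sigma_{JJ})+y^\top(I+\Sigma_{JJ})^{-1}y$. The inverse has norm at most 1. So when the results are bounded as above, all these functions are $R^{O(1)}$-Lipschitz in $\alpha$. Choose $q=O(\Lambda)$ so that the grid point $h^\circ$ nearest the truth has log-likelihood within 1, and moments within $\gamma$, of the true ones.

*Live models have predicted well.* Count a Soft-PS trial or a check as one step. Let $\delta_s(h)=-\ln\int\sqrt{\phi_h\phi_*}$, where $\phi_h$ and $\phi_*$ are the predictive densities for step $s$. Under the true model,
$$\exp\Big(\tfrac12(\ell(h)-\ell(*))+\sum_s\delta_s(h)\Big)$$
is a nonnegative martingale with mean 1. By Ville's inequality, except with probability $R^{-10}$, at all times and for all $h\in\mathcal H$,
$$0\le\sum_s\delta_s(h)\le\tfrac12(\ell(*)-\ell(h))+\lambda_0 .$$
Assume that neither exceptional event occurs. Then $\ell(h)\le\ell(*)+2\lambda_0$ for all $h$, so $h^\circ$ is always live. This proves the second claim. It also follows that every live $h$ has $\ell(h)\ge\ell(*)-\lambda-1$, and hence $\sum_s\delta_s(h)\le\lambda$.

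At a check, the two predictive laws are bivariate normal, with covariances $U,U'$ between $I$ and $3I$. If their means differ by $z$ and $\bar U=(U+U')/2$, then
$$\delta_s(h)=\tfrac18z^\top\bar U^{-1}z+\tfrac12\ln\frac{\det\bar U}{\sqrt{\det U\det U'}}\ge c\big(\|z\|_2^2+\|U-U'\|_F^2\big),$$
by strong concavity of $\ln\det$ on this range. From now on number only the checks, and let $m_s(h)$ be the moment that triggered check $s$, evaluated just before that check. Every $h$ that is live just before check $t$ satisfies
$$\sum_{s<t}(m_s(h)-m_s(*))^2\le C\Lambda. \tag{10}$$

*Counting checks in case (i).* At each check some live $h$ has $|m_t(h)-m_t(*)|>\gamma/2$. By (10), each model can play this role at most $C\Lambda/\gamma^2$ times.

*Counting checks in case (ii).* Extend (9) to complex $\alpha$ with $\operatorname{Re}\alpha_r\ge0$ and $|\alpha_r|\le2$. The Hermitian part of $I+\Sigma_{JJ}$ is at least $I$, so its inverse still has norm at most 1. The moments are thus analytic and bounded by $R^{O(1)}$ on this domain.

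Split $[2^{-q},1]$ into $q$ intervals of the form $[x/2,x]$. The disc with center and radius $3x/4$ lies in the domain, and the interval lies in the concentric disc of one third that radius. By Cauchy's estimates, on each of the $q^k$ resulting boxes, every moment is within $\gamma/(4T)$ of its Taylor polynomial of degree $O(\Lambda)$ in each variable.

Let $\psi(h)$ list the corresponding monomials for the box containing $h$, in coordinates that make the discs unit discs, with zeros for the other boxes. This vector has dimension $d'=O(\Lambda^{2k})$ and Euclidean norm at most $C$. Moreover
$$|m_s(h)-x_s^\top\psi(h)|\le\gamma/(4T)$$
for all $h\in\mathcal H$, where the coefficient vectors satisfy $\|x_s\|_2\le R^{O(1)}$.

Let $h,h'$ trigger check $t$. Put $z=\psi(h)-\psi(h')$ and $V_t=I+\sum_{s<t}x_sx_s^\top$. Then $|x_t^\top z|\ge\gamma/2$, while (10) gives $z^\top V_tz\le C\Lambda$. By Cauchy–Schwarz,
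$$\frac{\det V_{t+1}}{\det V_t}=1+x_t^\top V_t^{-1}x_t\ge1+\frac{c\gamma^2}{\Lambda}.$$
Since $\ln\det V_t\le Cd'\Lambda$ throughout, there are at most $Cd'\Lambda^2/\gamma^2\le Cd\Lambda\kappa^4$ checks. ∎

*Theorem 3:* (Unknown correlations) In case (i) or (ii), suppose that
$$T\ge C\left(\frac{\Gamma\Lambda^2KN}{\varepsilon^2}+\frac{\Gamma^4\Lambda d}{\varepsilon^4}\right).$$
Whichever prior in the family is true, Checked-PS has regret at most $\mathrm{Opt}(N)+\varepsilon$. Both the regret and $\mathrm{Opt}$ refer to the true prior.

*Proof:* On the event of Lemma 5 the allowance of checks is never exhausted. So the working model has moments within $\kappa^{-2}$ of the true ones every time it is used. Whether this holds at a given use is determined by the history.

Let $t$ be the stopping time just before a given Soft-PS trial. If the moments are close at time $t$, Lemma 4 shows that the true weights satisfy $\sum_aw_i^a\le e^2K\Pr(J_{t+1}=i\mid\mathcal G_t)$. Otherwise we use $\Delta_t\le2\,\mathbb E[\|\theta\|_\infty\mid\mathcal G_t]$. Since $\mathbb E\|\theta\|_\infty^2\le2L$, this case contributes at most $2\sqrt{2LR^{-9}}\le\varepsilon/4$ to $\mathbb E\Delta_t$. Lemma 2 now gives
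$$\mathbb E\Delta_t\le4\Gamma/\kappa+C\kappa\Lambda K\,\mathbb Ev_t(J_{t+1})+\varepsilon/4.$$

Average over the $\lceil T/2\rceil$ Soft-PS trials and apply Lemma 3, discarding the nonnegative terms due to checks. By (1), this bounds the excess regret of the move that is best under the true final posterior.

Recommending from the working model instead loses at most $8\Gamma/\kappa$ when the moments are close, by Lemma 4. The other case contributes at most $\varepsilon/4$, as before. The total excess is at most
$$12\Gamma/\kappa+C\kappa\Lambda^2KN/T+\varepsilon/2\le\varepsilon.\qquad∎$$

## 4 IMPLEMENTATION DETAILS

### 4.1 COMPUTATION

As in [22], the game is stored explicitly and does not grow during the search. A trial requires one posterior draw, one bottom-up pass, one descent and one conjugate update. No distributions are propagated through interior nodes.

The final expectations of $f_a$ can be estimated from $T$ posterior draws. The centered variables $f_a(\theta)$ are 1-sub-Gaussian, by boundedness in the Beta model and by Gaussian concentration in the Gaussian model. The estimates therefore add only $O(\sqrt{\ln(2K)/T})$ to the regret.

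Counting real arithmetic operations and standard random draws, PS and Soft-PS take time polynomial in $T$ and the size of the game. Checked-PS maintains one posterior per model in $\mathcal H$. Its time is also polynomial in $M$ and $1/\varepsilon$, for fixed $k$.

### 4.2 DEEP TREES

The depth can be removed from the bounds by the formula balancing method of Spira [20].

*Corollary 1:* For a tree with only MAX and MIN interior nodes, Theorems 2 and 3 hold with $\Gamma=O(\ln^22L)$ after polynomial-time preprocessing. In particular, Soft-PS has regret at most
$$\mathrm{Opt}(N)+C\ln(2L)\ln^{3/2}(2LT)\sqrt{KN/T}.$$

*Proof:* Write $f_a$ as a formula $F$ in binary max and min operations. If it has $n\ge2$ leaves, choose a subformula $U$ containing between $n/3$ and $2n/3$ of them. As a function of the value of $U$, the formula $F$ clips that value to an interval. Hence
$$F=\max(F_-,\min(U,F_+)),$$
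where $F_\pm$ is obtained by setting $U=\pm\infty$ and simplifying. Infinite constants drop out, and each remaining part has at most $2n/3$ leaves. Recursion gives an equivalent binary game of depth $O(\ln2L)$, in which leaves may be shared. Run the algorithms on this game. ∎

### 4.3 BOUNDED PAYOFFS

Trials with 0/1 payoffs can imitate Gaussian trials at polylogarithmic cost.

*Lemma 6:* Given independent payoffs in $[0,1]$ with unknown common mean $x$, and $\eta\in(0,1/2)$, one can generate a variable within total variation distance $\eta$ of $\mathcal N(x,1)$ using $O(\ln^2(1/\eta))$ payoffs in expectation.

*Proof:* Let $m\ge4$ be an integer and $\sigma=\sqrt m$. The Hermite polynomials satisfy $\sum_nH_n(y)t^n/n!=e^{yt-t^2/2}$, and $\sum_n|H_n(y)|t^n/n!\le e^{|y|t+t^2/2}$ for $t\ge0$.

Draw a standard normal $y$ and fresh payoffs $X_1,\dots,X_m$, and compute
$$r=\sum_{n=0}^m\frac{H_n(y)X_1\cdots X_n}{\sigma^nn!}.$$
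If $|y|\le\sigma/2$, then $|r-1|\le e^{5/8}-1<1$, and we accept $y$ with probability $r/2$. Otherwise we reject. Repeat until acceptance.

For $|y|\le\sigma/2$, the absolute bound at $t=2/\sigma$ shows that $\mathbb E[r\mid y]$ is within $C2^{-m}$ of $e^{yx/\sigma-x^2/(2\sigma^2)}$. This is the density of $\mathcal N(x/\sigma,1)$ relative to $\mathcal N(0,1)$. So for large $m$ the acceptance probability is bounded below, and the accepted $\sigma y$ is within $Ce^{-cm}$ of $\mathcal N(x,m)$ in total variation. Average $m$ such outputs, with $m=O(\ln(1/\eta))$. ∎

Suppose the Gaussian prior gives probability at least $1-\delta$ to $[0,1]^L$, and on that event trials have payoffs in $[0,1]$ with the correct means. Then Soft-PS and Checked-PS can be coupled to their Gaussian runs so that the two agree except with probability $\delta+T\eta$.

## 5 CONSEQUENCES AND LOWER BOUNDS

PS and Soft-PS are not told $N$, so they inherit the savings of every noiseless algorithm at once. For example, a Gaussian prior of rank $r\ge1$ has $\mathrm{Opt}(r)=0$. The regret is then $\tilde O(\sqrt{Kr/T})$.

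They also inherit the savings of pruning. A complete binary tree of alternating AND and OR nodes can be evaluated with $O(L^{0.754})$ expected queries on every input [18]. Binary search over thresholds then gives $\mathrm{Opt}(N)=O(1/T)$ with $N=O(L^{0.754}\ln(2LT))$. On complete alternating binary trees, our regret is therefore $\tilde O(\sqrt{L^{0.754}/T})$ under every prior in either model.

The next result shows that two features of our bounds are necessary.

*Theorem 4:* (Lower bounds)

(a) For $8\le N\le T$, there is a two-ply Gaussian game with $K=2$, $N+1$ leaves and $\mathrm{Opt}(N)=0$, in which every $T$-trial policy has regret at least $c\sqrt{N/T}/\ln N$.

(b) For $M\ge2$, there is a two-ply game and a list of $M$ models, each with $\mathrm{Opt}(0)=0$, such that every policy using fewer than $M$ trials has regret at least $1/8$ under some model.

*Proof:* (a) Choose $u_1<u_2$ so that a standard normal exceeds them with probabilities $2/N$ and $1/N$. The normal hazard rate at $u\ge0$ is at most $1+u$, so $u_2-u_1\ge c/\sqrt{\ln N}$. One move leads to a MIN node with leaves $-\sigma\xi_1,\dots,-\sigma\xi_N$, where the $\xi_i$ are independent standard normals. The other move has known value $-\sigma(u_1+u_2)/2$.

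Let $E_0$ be the event that all $\xi_i\le u_1$. Let $E_1$ be the event that one exceeds $u_2$ and all others are at most $u_1$. Both have probability at least $c$. They have different best moves, and on either event a mistake costs at least $\sigma(u_2-u_1)/2$.

A draw conditioned on $E_1$ is obtained from a draw conditioned on $E_0$ by replacing a uniformly chosen coordinate with an independent normal $\xi'$ conditioned to exceed $u_2$. By convexity and the chain rule, the Kullback–Leibler divergence between the two laws of the search history is at most
$$\frac{T\sigma^2}{2N}\,\mathbb E\big[\max_i(\xi_i-\xi')^2\mid E_0\big]\le\frac{CT\sigma^2\ln N}{N}.$$
Take $\sigma^2=cN/(T\ln N)$ with $c$ small. By Pinsker's inequality, the policy errs with probability at least $1/4$ under one of the two events.

(b) One move has value 0, and the other leads to a MIN node with $M-1$ leaves. All covariances are zero. In model 0 these leaves equal $1/2$. Model $i$ changes leaf $i$ to $-1/2$. Under model 0, some leaf $i$ receives at most one trial in expectation. The divergence between the histories under models 0 and $i$ is then at most $1/2$. By Pinsker's inequality, the policy errs with probability at least $1/4$ under one of them, at a cost of $1/2$. ∎

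## 6 RELATED WORK

Hay et al. [8] formulate the choice of simulations as a Bayesian decision problem. Hennig, Stern and Graepel [9] develop approximate inference for game trees with correlated Gaussian values, and Sezener and Dayan [19] study sampling rules based on the value of computation. Delattre and Fournier [6] give a Bayesian rule for win/loss games that is optimal in a step-by-step sense. Thompson sampling and softmax backups have both been used in MCTS before [1, 24]. Our contribution is the finite-budget comparison with all adaptive strategies.

Distribution-free results for stochastic minimax trees [12, 13, 14] give guarantees in terms of the leaf means and their gaps. They do not compare with a searcher who exploits a prior. Kandasamy et al. [11] compare posterior sampling with globally optimal experimental designs under submodularity-type assumptions, which we do not make.

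The closest work in method is that of Blanc, Lange and Tan [2]. They use the inequality of [15], in the version of Jain and Zhang [10], to show that querying influential variables competes with the best query strategy for a Boolean function. Their inputs are independent uniform bits, their queries are exact, and their overhead is proportional to the total influence. Theorem 1 takes the same starting point. Lemma 2 supplies the corresponding inequality for correlated Gaussian inputs and arbitrary linear measurements. Its continuous-time construction is in the spirit of stochastic localization [7].

The remaining tools adapt known ideas. Lemma 3 is a relative form of the log-determinant argument for Gaussian process bandits [21], and we use it much as Russo and Van Roy use information gain [17]. Lemma 4 follows the interpolation method of Chatterjee [5]. The counting in Lemma 5 follows the eluder-dimension argument [16]. Lemma 6 is related to the rejection kernels of Brennan, Bresler and Huleihel [4].

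## 7 CONCLUSIONS

We have shown that posterior sampling comes within any fixed additive error of Bayes-optimal game search, with a budget nearly linear in the optimal policy's budget. This holds for independent Beta priors with parameters at least 1, and for Gaussian priors with bounded variances and arbitrary correlations. For finite lists of models and for variance-component families, the correlations can be estimated within the search at an additive cost.

Several questions remain. Our lower bound concerns the noiseless benchmark, and an efficient rule might have a smaller overhead relative to the best noisy policy. We have not shown that the dependence on $K$, or the power $\varepsilon^{-4}$ in Theorem 3, is necessary. We also do not know whether Theorem 2 holds without softening the backups. For practical use, the main next step is to extend the analysis to trees that grow during the search.
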